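# Which of the $d^p$ metrics admit a positive definite kernel?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric $d^p$ of Yang et al. compares two vectors through the $\ell^p$ norm of their total excess and total deficit. We find all pairs $(k,p)$ for which some nonconstant continuous function of $d^p$ is a positive definite kernel on $\mathbb R^k$. Such a function exists if and only if $p$ is an integer or $p>p_k$, where $p_k=k/2$ when $4$ divides $k$ and $p_k=(k-1)/2$ otherwise. For all other parameters, the normalized metric $d_N^p$ has no such kernel either, even on nonnegative data. Finally, we show that the largest exponent that turns $d^2$ into a function of negative type has order $\sqrt k\,2^{-k/2}$.

*Keywords:* metric, positive definite kernel, negative type, Schoenberg's problem, high-dimensional data.

## 1. Introduction

Nearest neighbor search and many clustering methods can run on any metric. Kernel machines and Gaussian processes ask for more, because the distance must first be converted into a positive definite kernel. Deciding which norms permit this conversion is a problem that goes back to Schoenberg [11].

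Yang, Jiang, Mathews, Housworth, Hahn and Radivojac [12] introduced metrics $d^p$ and $d^p_N$, $1\le p\le\infty$, that extend the Manhattan and Jaccard distances. They proved the triangle inequality, completeness, and the equivalence of $d^p$ with the Minkowski distance. These results hold for every $p$ and in every dimension. We determine exactly when the metric property of $d^p$ can be strengthened to the existence of a kernel. The answer is not monotone in $p$, and it depends on the dimension modulo $4$.

Section 2 gives an example and lists the contributions. Section 3 states the theorems, and Section 4 compares them with the behavior of other distances. Earlier work is reviewed in Section 5, and Section 6 concludes.

## 2. Motivation and contributions

### 2.1. A motivating example

Suppose that we wish to tune $p$ in a kernel method on the four-dimensional *iris* data, one of the benchmarks in [12]. For $p=1$ we can use $e^{-d^1}$. For $p=2$, we will see that $e^{-(d^2)^\gamma}$ is a kernel when $\gamma$ is small. One would expect the parameters in between to work as well. None of them does, whatever continuous nonconstant function is applied to the distance. On the $57$-dimensional *spambase* data, every non-integer $p<28$ is excluded in the same way, if the kernel is to be valid on the whole feature space.

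### 2.2. Contributions

(*i*) We prove a lower bound on the non-integer parameters $p$ for which $d^p$ or $d_N^p$ has a kernel. It covers all continuous transformations of the distance.

(*ii*) We construct kernels for $d^p$ at every remaining parameter, so the bound is exact in each dimension.

(*iii*) We find the best exponent for $d^2$ up to an absolute constant factor.

## 3. Theoretical Framework

### 3.1. Background

For $z\in\mathbb R^k$, let $a=\sum_j\max(z_j,0)$ and $b=\sum_j\max(-z_j,0)$. Put
$$N(z)=N(a,b)=(a^p+b^p)^{1/p},$$
with $N=\max(a,b)$ when $p=\infty$. The metrics of [12] are
$$d^p(x,y)=N(x-y),\qquad d_N^p(x,y)=\frac{N(x-y)}{\sum_j\max(|x_j|,|y_j|,|x_j-y_j|)},$$
where $0/0=0$. The superscript $p$ is a label and not a power.

A kernel is *positive definite* if all of its Gram matrices are positive semidefinite. A *radial kernel* for a metric $d$ is a positive definite kernel $g(d(x,y))$, where $g$ is real, continuous and nonconstant on the range of $d$. The power $(d)^\gamma$ has *negative type* if $e^{-t(d)^\gamma}$ is positive definite for all $t>0$. This property passes to all smaller positive exponents [11]. Set
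$$p_k=\begin{cases}k/2&\text{if }4\mid k,\\ (k-1)/2&\text{otherwise.}\end{cases}$$
The proofs of the results below are given in the Appendix.

### 3.2. Unnormalized metrics on vectors

**Theorem 3.1.** *For $k\ge1$ and $1\le p\le\infty$, the following are equivalent.*

1. *The metric $d^p$ has a radial kernel on $\mathbb R^k$.*
2. *For some $\gamma>0$, the power $(d^p)^\gamma$ has negative type on $\mathbb R^k$.*
3. *Either $p$ is an integer or $p>p_k$.*

Each finite non-integer parameter therefore works up to a certain dimension and no further.

| $p$ | $(1,2)$ | $(2,\frac52]$ | $(\frac52,3)$ | $(3,4)$ | $(4,\frac92]$ | $(\frac92,5)$ | $(5,6)$ |
|---|---|---|---|---|---|---|---|
| largest $k$ | 3 | 5 | 6 | 7 | 9 | 10 | 11 |

The parameter $p=2$, which was among the best performers in [12], works in all dimensions. Its exponent, however, must be exponentially small.

**Theorem 3.2.** *Let $\gamma_k$ be the supremum of the $\gamma$ for which $(d^2)^\gamma$ has negative type on $\mathbb R^k$. There are absolute constants $C_1,C_2>0$ such that*
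$$C_1\sqrt k\,2^{-k/2}\le\gamma_k\le C_2\sqrt k\,2^{-k/2}.$$

### 3.3. Normalized metrics on vectors

Normalizing the metric does not remove the obstruction, and neither does restricting to nonnegative data.

**Theorem 3.3.** *If $p$ is not an integer and $1<p\le p_k$, then neither $d^p$ nor $d_N^p$ has a radial kernel on $[0,\infty)^k$.*

### 3.4. Metrics on sets and functions

**Corollary 3.4.** *Let $1<p<\infty$ be a non-integer. Then $d^p$ and $d^p_N$ have no radial kernel on integrable functions, and $d_N^p$ has none on the finite subsets of an infinite universe.*

Here the metrics on functions are obtained by replacing sums with integrals, and sets are identified with their indicator vectors. For $d^p_N$, the function $g$ is continuous on $[0,1]$.

## 4. Connections with other distances

### 4.1. Minkowski distances

For $k\ge3$, the Minkowski distance of order $p$ has a radial kernel exactly when $p\le2$; see Section 5. The equivalence with $d^p$ proved in [12] thus fails to carry kernels in either direction. At $p=3/2$ and $k\ge4$, only the Minkowski distance has a radial kernel. At $p=4$ and $k\ge3$, only $d^p$ has one.

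### 4.2. Subspaces of $L^\gamma$

For $0<\gamma\le2$, the $\gamma$-th power of a norm has negative type if and only if the space embeds linearly and isometrically in $L^\gamma$ [1]. Theorem 3.1 therefore lists the spaces $(\mathbb R^k,N)$ that embed in some such $L^\gamma$.

For $p=2$ we have $2N(z)^2=\|z\|_1^2+(\sum_j z_j)^2$, so the space is isometric to a hyperplane in $\mathbb R\oplus_2\ell_1^k$. For $k\ge2$, that larger space embeds in no $L^\gamma$ with $0<\gamma\le2$ [6]. Theorem 3.2 shows that the hyperplane does embed, and gives the order of the best exponent.

## 5. Related Work

### 5.1. Kernels from norms

Koldobsky [8] proved that no power of the $\ell_p^k$ norm has negative type when $2<p<\infty$ and $k\ge3$. All radial kernels were excluded by Misiewicz [10] for $p=\infty$, and by Lisitsky and Zastavnyi [13] for finite $p>2$; see the history in [9]. Koldobsky [9] showed that a norm with a radial kernel must embed in $L_0$, in the sense of Kalton, Koldobsky, Yaskin and Yaskina [5]. That condition is necessary but not sufficient.

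The closest results are in [5] and in the work of Kalton and Zymonopoulou [6]. They show that $\mathbb R\oplus_2\ell_1^k$ embeds in $L_0$, and they determine the embedding exponents of the sums $\ell_2^m\oplus_r\ell_q^n$ for $1\le q<r\le2$. We borrow from [6] the idea of comparing two planar norms through the ratio of their Mellin transforms. The use of products of Cauchy densities is standard for functions of the $\ell_1$ norm; see [2] for that class.

### 5.2. Exceptional integers and set similarities

FitzGerald and Horn [3] showed that a positive entrywise power $p$ preserves positive semidefiniteness of nonnegative $k\times k$ matrices exactly when $p$ is an integer or $p\ge k-2$. Our parameter set has a similar shape. Our lower bound shares with that subject the device of annihilating the first terms of a Taylor expansion.

Positive definiteness of the Jaccard similarity is due to Gower [4]. Kjos-Hanssen [7] proved the metric property for a different normalization of $d^p$ on sets. We know of no earlier determination of the dimensions in which $d^p$ has a radial kernel for $1<p<\infty$.

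## 6. Conclusions

The triangle inequality for $d^p$ can be strengthened to the existence of a kernel precisely for the parameters in Theorem 3.1. Only the integers and $\infty$ survive in all dimensions. For $d_N^p$ we have proved the obstruction but not its converse. The order of the best exponent for integers $p\ge3$ also remains open.

## References

[1] J. Bretagnolle, D. Dacunha-Castelle, J.-L. Krivine. Lois stables et espaces $L^p$. *Ann. Inst. H. Poincaré B* 2, 1966.

[2] S. Cambanis, R. Keener, G. Simons. On $\alpha$-symmetric multivariate distributions. *J. Multivariate Anal.* 13, 1983.

[3] C. FitzGerald, R. Horn. On fractional Hadamard powers of positive definite matrices. *J. Math. Anal. Appl.* 61, 1977.

[4] J. Gower. A general coefficient of similarity and some of its properties. *Biometrics* 27, 1971.

[5] N. Kalton, A. Koldobsky, V. Yaskin, M. Yaskina. The geometry of $L_0$. *Canad. J. Math.* 59, 2007.

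[6] N. Kalton, M. Zymonopoulou. Positive definite distributions and normed spaces. arXiv:1001.1412.

[7] B. Kjos-Hanssen. Interpolating between the Jaccard distance and an analogue of the normalized information distance. arXiv:2111.02498.

[8] A. Koldobsky. Schoenberg's problem on positive definite functions. *St. Petersburg Math. J.* 3, 1992.

[9] A. Koldobsky. Positive definite functions and multidimensional versions of random variables. arXiv:0903.1433.

[10] J. Misiewicz. Positive definite functions on $\ell_\infty$. *Statist. Probab. Lett.* 8, 1989.

[11] I. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44, 1938.

[12] R. Yang, Y. Jiang, S. Mathews, E. Housworth, M. Hahn, P. Radivojac. A new class of metrics for learning on real-valued and structured data. arXiv:1603.06846.

[13] V. Zastavnyi. Positive definite functions depending on the norm. *Russian J. Math. Phys.* 1, 1993.

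# Appendix

## A. Lemmas and Proofs

Constants may depend on $k$ and $p$, except in the asymptotic estimate of Section A.4. Fourier transforms are taken with the kernel $e^{-i\langle z,\xi\rangle}$, and complex powers use the principal branch.

### A.1. The obstruction

Let $p>1$ be a finite non-integer. Put $n=\lceil p\rceil$, $\delta=n-p$ and $l=k-n$, and assume that $l\ge n$. Suppose that $g$ is continuous and $g(d)$ is positive definite on $[0,\infty)^k$, where $d$ is $d^p$ or $d_N^p$. Two-point Gram matrices give $|g|\le g(0)$. Define
$$\begin{aligned}h(x)&=g(0)-g(x),& w(x)&=x^\delta&&\text{if }d=d^p,\\ h(x)&=g(0)-g(1-e^{-x}),& w(x)&=(1-e^{-x})^\delta&&\text{if }d=d_N^p.\end{aligned}$$
Then $h$ is bounded, continuous and nonnegative, and $h(0)=0$. Let
$$Q(\zeta)=\int_0^\infty h(x)\,\big(w(x)e^{-\zeta x}\big)'\,dx .$$

**Lemma A.1.** *If $\operatorname{Re}\kappa>0$ and $\operatorname{Re}\zeta>p$, then $(-1)^n\operatorname{Re}\big[\kappa^{l-p}Q(\zeta)\big]\ge0$.*

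*Proof. Step 1: smoothing.* On the orthant, the denominator of $d_N^p$ is $M(x,y)=\sum_j\max(x_j,y_j)$. Let $\eta$ be a smooth probability density with compact support in $(0,\infty)$. In the two cases respectively, put
$$G(t,M)=\int g(t/T)\,\eta(T)\,dT,\qquad G(t,M)=\int g\big(t/(M+T)\big)\,\eta(T)\,dT.$$
In the second case, $g$ is extended by a constant beyond $1$.

The kernel $K(x,y)=G(N(x-y),M(x,y))$ is positive definite. Indeed, it is an average of $g(d)$ over dilations, or over translations of the first coordinate. Taking the argument of $g$ as the integration variable shows that $G$ is smooth for $t>0$. It also shows that each $(t\partial_t)^i\partial_M^jG$ is bounded when $M$ is bounded.

*Step 2: isolating the term $b^p$.* Take a complex $\varphi_1\in C_c^\infty(0,\infty)$ and let $\mu(dv)=\prod_{j=1}^l\overline{\varphi_1'(v_j)}\,dv_j$. The kernel
$$K_\epsilon(u,u')=\epsilon^{-p}\iint K\big((u,\epsilon v),(u',\epsilon v')\big)\,\mu(dv)\,\bar\mu(dv')$$
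is positive definite on $[0,\infty)^n$. The quantities on which $K$ depends split as
$$(a,b,M)=(a_1,b_1,M_1)+\epsilon(a_2,b_2,M_2),$$
where the first triple depends on $(u,u')$ and the second on $(v,v')$. Every polynomial of degree less than $n$ in $(a_2,b_2,M_2)$ integrates to zero. This is because each term of its expansion omits some pair $(v_j,v_j')$, and $\int\varphi_1'=0$.

Let $\rho=\|u-u'\|_1$. We claim that $|K_\epsilon|\le C\rho^{-p}$ on bounded sets. For $\epsilon\ge\rho$ this holds because $K$ is bounded. For $\epsilon<\rho$, consider the function
$$(a,b,M)\mapsto G(\rho N(a,b),M_1+\rho M)$$
on the convex set where $a,b\ge0$, $1\le a+b\le C$ and $0\le M\le C$. By Step 1, its derivatives of order $n-1$ are Hölder continuous with exponent $p-n+1$, uniformly in $u,u'$. Its Taylor remainder at $(a_1/\rho,b_1/\rho,0)$ is therefore $O((\epsilon/\rho)^p)$, which proves the claim. Since $p<n$, the bound $\rho^{-p}$ is locally integrable.

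If $a_1,b_1>0$, smoothness gives $K_\epsilon=O(\epsilon^{n-p})\to0$. If $b_1=0<a_1$, then
$$G(N(a,b),M)=G(a,M)+\tfrac1p\,\epsilon^pb_2^p\,a_1^{1-p}\,\partial_tG(a_1,M_1)+o(\epsilon^p),$$
and the smooth term $G(a,M)$ integrates to $O(\epsilon^n)$. Hence
$$K_\epsilon\to\tfrac\beta p\,a_1^{1-p}\,\partial_tG(a_1,M_1),\qquad\text{where }\ \beta=\iint b_2^p\,\mu(dv)\,\bar\mu(dv').$$
The region $a_1=0<b_1$ is covered by Hermitian symmetry.

*Step 3: reduction to one variable.* Put $A=\sum u_j$ and $B=\sum u_j'$. Integrate $K_\epsilon$ against $f(A)\overline{f(B)}$ with $f\in C_c^\infty(0,\infty)$, and use dominated convergence. Where $b_1=0$, we have $a_1=t:=A-B$ and $M_1=A$. The volume element there is a positive multiple of $B^{n-1}t^{n-1}\,dB\,dt$. Integrating by parts in $t$ at fixed $A$ gives
$$\operatorname{Re}\Big[\beta\iint_{0<t<A}\big(g(0)-G(t,A)\big)f(A)\,\partial_t\big[t^\delta(A-t)^{n-1}\overline{f(A-t)}\big]\,dt\,dA\Big]\ge0 .$$
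By concentrating $\eta$ at $1$ or at $0$, we may replace $G(t,A)$ with $g(t)$ or $g(t/A)$.

Let $\varphi_2\in C_c^\infty(0,\infty)$, and write $D_i(x)=\int\varphi_i(s+x)\overline{\varphi_i(s)}\,ds$. For $d^p$, take $f(A)=A^{-(n-1)/2}\varphi_2(A-R)$ and let $R\to\infty$. For $d^p_N$, take $f(A)=A^{-(n+\delta)/2}\varphi_2(\log A)$ and substitute $t=A(1-e^{-x})$. With $\omega=0$ and $\omega=1-p/2$ respectively, we obtain
$$\operatorname{Re}\Big[\beta\int_0^\infty h(x)\,\big(w(x)e^{\omega x}D_2(x)\big)'\,dx\Big]\ge0. \tag{1}$$

*Step 4: choice of test functions.* For $x\ge0$,
$$x^p=\frac1{\Gamma(-p)}\int_0^\infty\Big(e^{-\lambda x}-\sum_{j<n}\frac{(-\lambda x)^j}{j!}\Big)\frac{d\lambda}{\lambda^{1+p}} .$$
Apply this with $x=b_2=\sum_j\max(v_j'-v_j,0)$. The polynomial part integrates to zero, and the exponential factors over $j$. One integration by parts in each factor gives
$$\beta=\frac1{\Gamma(-p)}\int_0^\infty\frac{J(\lambda)^l}{\lambda^{1+p}}\,d\lambda,\qquad J(\lambda)=-\lambda\int_0^\infty e^{-\lambda x}D_1'(x)\,dx .$$

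Take $\varphi_1=e^{-\kappa s}\chi_R$ and $\varphi_2=e^{-(\zeta+\omega)s}\chi_R$. Here $\chi_R$ is a smooth cutoff that rises from $0$ to $1$ inside $(0,1/R)$ and falls back to $0$ inside $(R,R+1)$. On $x>0$, the functions $e^{\kappa x}D_1(x)$ and $e^{(\zeta+\omega)x}D_2(x)$ converge boundedly to positive constants as $R\to\infty$. Their derivatives converge boundedly to $0$.

It follows that the integral in (1) tends to a positive multiple of $Q(\zeta)$. Also $|J|\le C\min(\lambda,1)$, and $J$ tends to a positive multiple of $\lambda\kappa/(\lambda+\kappa)$. By the beta integral, $\beta$ tends to a positive multiple of $\kappa^{l-p}/\Gamma(-p)$. The sign of $\Gamma(-p)$ is $(-1)^n$. ∎

**Proof of Theorem 3.3.** The hypothesis $p\le p_k$ means that $k\ge2n$ and that one of the three cases below holds. In each case we show that $Q(s)\ge0$ for all real $s>p$.

- *The integer $n$ is even.* Take $\kappa=1$ in Lemma A.1.
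- *We have $k>2n$.* Then $l-p>1$, so the values $\kappa^{l-p}$ fill a sector wider than a half-plane. This forces $Q\equiv0$.
- *We have $k=2n$, $n$ is odd, and $\delta\ge\frac12$.* Then $-Q$ takes values in the closed sector $|\arg|\le\frac\pi2(1-\delta)\le\frac\pi2\delta$. Suppose that $Q\not\equiv0$. By the open mapping theorem, $Q$ has no zeros on $\operatorname{Re}\zeta>p$. So $(-Q)^{1/\delta}$ is holomorphic there, has nonnegative real part, and is positive on the real axis. Harnack's inequality gives $|Q(s)|\ge cs^{-\delta}$ for some $c>0$ and all large $s$. But $h(0)=0$ gives
$$|Q(s)|\le\int_0^\infty h(x)\,(\delta x^{\delta-1}+sx^\delta)\,e^{-sx}dx=o(s^{-\delta}).$$
Hence $Q\equiv0$.

For $\tau>0$, the function $1/w(x+\tau)$ is the Laplace transform of a positive measure on $[0,\infty)$ with finite moments. This follows from the gamma integral in one case and the binomial series in the other. Integrate $Q(p+1+s)\ge0$ against that measure. With $r_\tau(x)=w(x)/w(x+\tau)$, we get
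$$(p+1)\int_0^\infty h\,r_\tau\,e^{-(p+1)x}dx\le\int_0^\infty h\,e^{-(p+1)x}\,r_\tau'\,dx .$$
The function $r_\tau$ increases from $0$ to $1$, and $r_\tau(x)\to1$ for each $x>0$ as $\tau\to0$. The right side therefore tends to $h(0)=0$. Since $h\ge0$, we conclude that $h\equiv0$, so $g$ is constant. ∎

**Proof of Corollary 3.4.** Choose $k$ with $p\le p_k$. Step functions give an isometric copy of $\mathbb R^k$ for either metric. For sets, send a nonnegative integer vector $x$ to $\{(j,i):1\le i\le x_j\}$, which preserves $d_N^p$. By scale invariance and continuity, a radial kernel on sets would give one on $[0,\infty)^k$. ∎

### A.2. An integral representation

Let $\Sigma=\{\zeta:|\operatorname{Im}\zeta|<\pi/2\}$, and write $y=\operatorname{Re}\zeta$. We will express $N^\gamma$ as a mixture of the functions $\ell_\zeta^\gamma$, where
$$\ell_\zeta(z)=e^\zeta a+e^{-\zeta}b .$$
For $\lambda>0$ and $\xi\in\mathbb R^k$ with nonzero entries, put
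$$W_\lambda(\xi)=\prod_j\frac{2\lambda}{\lambda^2+\xi_j^2},\qquad c_j=\frac{2\lambda\xi_j}{\lambda^2+\xi_j^2}\in[-1,1],\qquad F_c(\zeta)=\prod_j\frac{\cosh\zeta}{1-ic_j\sinh\zeta}.$$
We have the factorization
$$(\lambda^2+\xi_j^2)(1-ic_j\sinh\zeta)=(\lambda e^\zeta+i\xi_j)(\lambda e^{-\zeta}-i\xi_j).$$
It shows that $W_\lambda(\xi) F_c(\zeta)$ is the Fourier transform of $e^{-\lambda\ell_\zeta}$. On each closed substrip of $\Sigma$, the modulus of each factor on the right is comparable to the sum of the moduli of its two terms. So on such a substrip,
$$|F_c(\zeta)|\le C\prod_j\frac{\cosh y}{1+|c_j|\cosh y}. \tag{2}$$

**Lemma A.2.** *For $0<\gamma<\frac12$ and $\zeta\in\Sigma$,*
$$\frac{\ell_\zeta(z)^\gamma+\ell_\zeta(-z)^\gamma}2=\frac{\gamma(2\pi)^{-k}}{\Gamma(1-\gamma)}\int_{\mathbb R^k}\!\int_0^\infty(1-\cos\langle z,\xi\rangle)\,F_c(\zeta)\,W_\lambda(\xi)\,\frac{d\lambda\,d\xi}{\lambda^{1+\gamma}} .$$
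*On closed substrips, the integral of the absolute value is $O(\|z\|_1^\gamma e^{k|y|/2})$.*

*Proof.* Combine Fourier inversion with $\ell^\gamma=\frac\gamma{\Gamma(1-\gamma)}\int_0^\infty(1-e^{-\lambda\ell})\lambda^{-1-\gamma}d\lambda$. For the bound, (2) gives $|F_c|\le C\prod_j(\cosh y/|c_j|)^{1/2}$. Substituting $\xi=\lambda\eta$ and integrating in $\lambda$ leaves
$$Ce^{k|y|/2}\int|\langle z,\eta\rangle|^\gamma\prod_j\big(|\eta_j|(1+\eta_j^2)\big)^{-1/2}d\eta,$$
which converges because $\gamma<\frac12$. ∎

Below, a *measure* is a complex measure supported in a closed substrip of $\Sigma$. We write $\|\sigma\|_q=\int e^{q|y|}\,d|\sigma|$ and $\hat\sigma(\omega)=\int e^{-i\omega\zeta}d\sigma(\zeta)$.

**Lemma A.3.** *Let $0<q<q'$.*

(a) *For $0\le\gamma\le\gamma_0$, let $\Lambda_\gamma(\omega)$ be holomorphic on $|\operatorname{Im}\omega|<q'$ and jointly continuous in $(\gamma,\omega)$. Suppose that $|\Lambda_\gamma(\omega)|\le Ce^{\theta_0|\omega|}$ with $0\le\theta_0<\pi/2$. Then there are measures $\sigma_\gamma$ on a common substrip such that $\hat\sigma_\gamma=\Lambda_\gamma$, $\|\sigma_\gamma\|_q<\infty$, and $\|\sigma_\gamma-\sigma_0\|_q\to0$ as $\gamma\to0$.*

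(b) *Let $F$ be holomorphic on $\Sigma$ and $O(e^{q|y|})$ on closed substrips. If $\|\sigma\|_q<\infty$, then $\int F\,d\sigma$ is determined by $\hat\sigma$.*

*Proof.* (a) Fix $\theta\in(\theta_0,\pi/2)$. The entire functions $\chi_\pm(\omega)=\pi^{-1/2}\int_{-\infty}^{\pm\omega}e^{-u^2}du$ sum to $1$. The functions $\Lambda_\gamma\chi_\pm e^{\mp\theta\omega}$ decay exponentially at both ends of the strip, uniformly in $\gamma$. Use their inverse Fourier transforms as densities on the lines $\mathbb R\pm i\theta$. The resulting measure has transform $\Lambda_\gamma$.

Fix $q''\in(q,q')$. Shifting the contour shows that the densities are $O(e^{-q''|y|})$ uniformly in $\gamma$. They are continuous in $\gamma$, so dominated convergence gives the last assertion.

(b) The Fourier transform of $F_\epsilon=Fe^{-\epsilon\zeta^2}$ is $O(e^{-\theta|\omega|})$ for every $\theta<\pi/2$. Hence $\int F_\epsilon\,d\sigma=\frac1{2\pi}\int\hat F_\epsilon(\omega)\hat\sigma(-\omega)\,d\omega$. Now let $\epsilon\to0$. ∎

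We need the representation in three cases, where $m=\lfloor p\rfloor$.

- **(A)** $p$ is an integer and $k\ge2$.
- **(B)** $p$ is not an integer and $m$ is even. Either $k=2m+1$, or $k=2m+2$ and $p>m+\frac12$.
- **(C)** $p$ is not an integer, $m$ is odd, and $k=2m+1$.

In case (A), let $q=k$. In cases (B) and (C), fix $q$ with $k-1<q<\min(k,2p)$. Define
$$H(w)=\frac{\Gamma(1+w/p)}{\Gamma(1+w)},\qquad\Lambda_\gamma(\omega)=\frac{H\big(\frac{-\gamma+i\omega}2\big)\,H\big(\frac{-\gamma-i\omega}2\big)}{H(-\gamma)} .$$
If $p$ is an integer, the poles cancel and $H$ is entire. Otherwise, the poles of $\Lambda_\gamma$ are simple and lie among the points $\pm i(2jp-\gamma)$, $j\ge1$. By Stirling's formula, $\Lambda_\gamma$ grows like $|\omega|^{\gamma(1-1/p)}e^{\frac\pi2(1-1/p)|\omega|}$ in horizontal strips. So Lemma A.3 provides measures $\sigma_\gamma$ for small $\gamma\ge0$.

**Lemma A.4.** *For small $\gamma>0$, we have $N^\gamma=\int\ell_\zeta^\gamma\,d\sigma_\gamma(\zeta)$.*

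*Proof.* By continuity we may assume that $a,b>0$. Put $e^{2v}=a/b$ and $f_p(v)=(2\cosh pv)^{\gamma/p}$. After division by $(ab)^{\gamma/2}$, the claim is that
$$\Delta(v)=\int f_1(v+\zeta)\,d\sigma_\gamma(\zeta)-f_p(v)$$
vanishes. We have $f_p''-\gamma^2f_p=4\gamma u_p$, where $u_p=(p-\gamma)(2\cosh pv)^{\gamma/p-2}$. The beta integral
$$\int_{\mathbb R}(2\cosh v)^{-2s}e^{-i\omega v}dv=\frac{\Gamma(s+i\omega/2)\,\Gamma(s-i\omega/2)}{2\Gamma(2s)} \tag{3}$$
gives $\hat u_p=\Lambda_\gamma\hat u_1$. Since $\Lambda_\gamma$ is even, Fourier inversion yields $\int u_1(v+\zeta)\,d\sigma_\gamma=u_p(v)$. Thus $\Delta''=\gamma^2\Delta$. As $v\to\pm\infty$, we have $e^{-\gamma|v|}\Delta(v)\to\Lambda_\gamma(\pm i\gamma)-1=0$. Hence $\Delta\equiv0$. ∎

Now set
$$P_\gamma(c)=\operatorname{Re}\int F_c\,d\sigma_\gamma,\qquad\Phi_\gamma(\xi)=\int_0^\infty P_\gamma(c)\,W_\lambda(\xi)\,\frac{d\lambda}{\lambda^{1+\gamma}} .$$
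Since $q\ge k/2$, Lemmas A.2 and A.4 give the absolutely convergent representation
$$N(z)^\gamma=\frac{\gamma(2\pi)^{-k}}{\Gamma(1-\gamma)}\int(1-\cos\langle z,\xi\rangle)\,\Phi_\gamma(\xi)\,d\xi. \tag{4}$$
This is a Lévy–Khintchine formula whenever $\Phi_\gamma\ge0$ almost everywhere, and then $(d^p)^\gamma$ has negative type. For every even test function $\varphi$ supported off the coordinate hyperplanes, (4) also implies
$$\int (N^\gamma-1)\,\hat\varphi=-\frac\gamma{\Gamma(1-\gamma)}\int\Phi_\gamma\,\varphi. \tag{5}$$

We next compute $P_0$. Let $X=\sum_jc_jE_j$, where the $E_j$ are independent standard exponential variables. Put
$$L(T)=\mathbb Ee^{-T|X|}\quad(\operatorname{Re}T>-1),\qquad\psi_j=\frac{(2j+1-p)\pi}{2p}\quad(j\ge0).$$

**Lemma A.5.** *In case (A), $\inf_cP_0(c)>0$. In cases (B) and (C),*
$$pP_0(c)=\sum_{\psi_j<\pi/2}\cos^k\psi_j\;L(\sin\psi_j)+\frac p\pi\int_0^\infty\frac{\Theta(y)\,\sinh^ky\;L(\cosh y)}{\sinh^2py+\cos^2\pi p}\,dy, \tag{6}$$
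*where $\Theta=(-1)^{(k-1)/2}\sin^2\pi p\,\tanh py$ for odd $k$, and $\Theta=(-1)^{k/2}\sin\pi p\cos\pi p$ for even $k$.*

*Proof.* With $t=\pi\omega/2p$, the reflection formula gives $p\Lambda_0(\omega)=\sinh(pt)/\sinh t$. For integer $p$ this equals $\sum_{j<p}e^{\psi_j\omega}$. By Lemma A.3(b),
$$pP_0(c)=\sum_{j<p}F_c(i\psi_j)\ge(\tfrac12\cos\psi_0)^k>0 .$$

For non-integer $p$, choose $p'\in(-1,1)$ such that $p-p'$ is an even integer. Telescoping gives
$$p\Lambda_0(\omega)=\sum_{\psi_j<0}2\cosh\psi_j\omega+\frac{\sinh p't}{\sinh t}.$$
The last term is the Fourier transform of
$$\nu(\zeta)=\frac p\pi\,\frac{\sin\pi p}{\cosh2p\zeta+\cos\pi p}=\frac p{2\pi i}\Big[\tanh p\big(\zeta+\tfrac{i\pi}2\big)-\tanh p\big(\zeta-\tfrac{i\pi}2\big)\Big].$$
By Lemma A.3(b), we may replace $p\sigma_0$ with the even measure consisting of $\nu(y)\,dy$ on $\mathbb R$ and unit atoms at the points $\pm i\psi_j$ with $\psi_j<0$. On the support of this measure, $F_c(\zeta)=\cosh^k\zeta\;\mathbb Ee^{iX\sinh\zeta}$. So $F_c$ has the same even part there as
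$$F^+(\zeta)=\cosh^k\zeta\;L(-i\sinh\zeta),$$
and we integrate $F^+$ instead.

The density of $|X|$ has bounded variation, so $L(T)=O(1/|T|)$ on $\operatorname{Re}T\ge0$ for fixed $c$. Hence $F^+\nu=O(e^{(k-1-2p)|y|})$ at both ends of the strip $0\le\operatorname{Im}\zeta\le\pi/2$. Since $k-1<2p$, we may move the integral of $F^+\nu$ to the upper edge.

The poles $-i\psi_j$ of $\nu$ with $\psi_j<0$ have residue $-1/(2\pi i)$, and they cancel the atoms at those points. The poles $i\psi_j$ with $0<\psi_j<\pi/2$ have residue $1/(2\pi i)$. Together with the remaining atoms, they give the sum in (6). A possible pole at $i\pi/2$ is removed by the factor $\cosh^k\zeta$. At $\zeta=y+i\pi/2$,
$$F^+=i^k\sinh^ky\;L(\cosh y),\qquad\nu=\frac p{2\pi i}\,\frac{\sin^2\pi p\,\tanh py+i\sin\pi p\cos\pi p}{\sinh^2py+\cos^2\pi p}.$$
The even part of their product gives the integral in (6). ∎

### A.3. Existence of kernels

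**Proof of Theorem 3.1.** Statement 2 implies statement 1 by definition, and statement 1 implies statement 3 by Theorem 3.3. Now assume statement 3.

If $p=\infty$, then $2N(z)=\|z\|_1+|\sum_j z_j|$, which has negative type. For finite $p$, negative type passes to coordinate subspaces, so it suffices to treat cases (A), (B) and (C). In each case we show that $\Phi_\gamma\ge0$ almost everywhere for small $\gamma>0$.

**Case (A).** By (2), $|P_\gamma-P_0|\le C\|\sigma_\gamma-\sigma_0\|_k\to0$ uniformly in $c$. Lemma A.5 then gives $P_\gamma>0$ for small $\gamma$.

**Case (B).** Here $\Theta\ge0$, and $L(\sin\psi_0)\ge1$ because $\psi_0<0$. So (6) gives $pP_0\ge\cos^k\psi_0$. It remains to show that $P_\gamma\ge P_0-o(1)$ uniformly in $c$.

By (3), the transform of $(2\cosh y)^{\gamma-2p}$ has simple poles at $\pm i(2p-\gamma)$ and no others in $|\operatorname{Im}\omega|<2p+2-\gamma$. Subtract $A_\gamma$ times this transform from $\Lambda_\gamma$, choosing $A_\gamma$ to cancel these two poles. The coefficient $A_\gamma$ is real and smooth in $\gamma$. Comparing residues gives $A_0=\frac2\pi\sin\pi p>0$. Since $k<2p+1$, Lemma A.3 allows us to take
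$$\sigma_\gamma=\sigma_\gamma'+A_\gamma(2\cosh y)^{\gamma-2p}dy,\qquad\|\sigma_\gamma'-\sigma'_0\|_k\to0 .$$
The contribution of $\sigma'_\gamma$ to $P_\gamma$ converges uniformly in $c$, as in case (A).

For the other term, put $\alpha=p-(k-1)/2>0$ and substitute $S=\sinh y$. Its contribution is
$$2^{\gamma-2p}A_\gamma\int_{\mathbb R}\frac{\mathbb Ee^{iSX}\,dS}{(1+S^2)^{\alpha-\gamma/2}}=\int_0^\infty B_\gamma u^{-\gamma/2}\;u^{\alpha-3/2}e^{-u}\;\mathbb Ee^{-X^2/4u}\,du,$$
where $B_\gamma=\sqrt\pi\,2^{\gamma-2p}A_\gamma/\Gamma(\alpha-\gamma/2)=B_0(1+O(\gamma))$ and $B_0>0$. The inequality $e^x-1\ge x$ gives
$$B_\gamma u^{-\gamma/2}-B_0\ge-\gamma B_0\max\big(C+\tfrac12\log u,\,0\big).$$
The right side vanishes near $u=0$, and $0\le\mathbb Ee^{-X^2/4u}\le1$. So the contribution is at least its value at $\gamma=0$ minus $O(\gamma)$, uniformly in $c$.

**Case (C).** Now $\Theta\le0$, and we need the average over $\lambda$. By homogeneity, assume that the median of the $|\xi_j|$ is $|\xi_*|=1$. Let $\Omega(\xi)=\int_0^\infty W_\lambda(\xi)\,d\lambda/\lambda$. Write $\langle\cdot\rangle$ for the mean with respect to the probability measure $W_\lambda\,d\lambda/(\lambda\Omega)$. Then $\Phi_\gamma/\Omega=\langle\lambda^{-\gamma}P_\gamma\rangle$. Put $U=\min(\lambda,1/\lambda)$, so that $|c_*|=2U/(1+U^2)$.

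Of the other coordinates, $m$ have $|\xi_j|\le1$ and the remaining $m$ have $|\xi_j|\ge1$. Call them small and large. On $(0,1)$, the density of $\lambda$ is proportional to
$$(1+\lambda^2)^{-m-1}\prod_{\text{small }j}\frac{\lambda^2}{\lambda^2+\xi_j^2}\prod_{\text{large }j}\frac{\lambda^2+1}{\lambda^2+\xi_j^2},$$
and both products are nondecreasing. Inverting $\lambda$ and all the $\xi_j$ gives the same description on $(1,\infty)$. Jensen's inequality gives
$$\int_0^1(1+u^2)^{-m-1}du=\int_0^{\pi/4}\cos^{2m}t\,dt\ge\tfrac\pi4\big(\tfrac12+\tfrac1\pi\big)^m\ge\tfrac\pi4\big(\tfrac45\big)^m .$$
By Chebyshev's integral inequality, every nonincreasing $f\ge0$ therefore satisfies
$$\langle f(U)\rangle\le\frac4\pi\Big(\frac54\Big)^m\int_0^1\frac{f(u)}{1+u^2}\,du. \tag{7}$$

Put $\rho=k-q\in(0,1)$. From (2) we get $|F_c|\le Ce^{q|y|}U^{-\rho}$, and so
$$|\lambda^{-\gamma}P_\gamma-P_0|\le CU^{-\rho}\big(U^{-\gamma}-1+\|\sigma_\gamma-\sigma_0\|_q\big).$$
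By (7), $\Phi_\gamma/\Omega\to\Phi_0/\Omega=\langle P_0\rangle$ uniformly over normalized $\xi$. It remains to bound $\langle P_0\rangle$ below by a positive constant.

*Suppose that $m\ge3$*, and put $\varepsilon=p-m$. The term of (6) with $2j+1=m$ has $\psi_j=-\pi\varepsilon/2p$. It is at least
$$\cos^k\frac\pi{2m+2}\ge1-\frac{(2m+1)\pi^2}{8(m+1)^2}\ge1-\frac{7\pi^2}{128}>0.45 .$$

To bound the integral in (6), condition on all the $E_j$ except $E_*$. Among intervals of a given length, the exponential law gives the most mass to the one starting at $0$. So $|X|$ stochastically dominates $|c_*|E_*/2$, and $L(T)\le(1+|c_*|T/2)^{-1}$ for $T>0$. By (7),
$$\langle L(T)\rangle\le\frac4\pi\Big(\frac54\Big)^m\int_0^1\frac{du}{1+u^2+Tu}\le\frac4\pi\Big(\frac54\Big)^m\frac{\log(1+T)}T .$$
Let $T=\cosh y$ and $v=e^{-2y}$. Since $(1-v)^{2m}(1+v)^{2\varepsilon}\le(1-v^2)^2\le1-v^{2p}$, we have
$$\frac{\sinh^{2m}y\,\tanh py}{\sinh^2py}=\frac{2\sinh^{2m}y}{\sinh2py}\le4^{1-p}\,T^{-2\varepsilon}.$$
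Splitting $\log(1+T)=\log T+\log(1+1/T)$ gives
$$\int_1^\infty T^{-1-2\varepsilon}\log(1+T)\,dT\le\frac1{4\varepsilon^2}+\frac{\pi^2}{12}.$$
Therefore the mean of the integral term in (6) has absolute value at most
$$p\,4^{1-p}\Big(\frac54\Big)^m\sin^2\pi\varepsilon\,\Big(\frac1{\pi^2\varepsilon^2}+\frac13\Big)\le4m\Big(\frac5{16}\Big)^m<0.37 .$$
Here we used $\sin^{-2}x\ge x^{-2}+\frac13$ on $(0,\pi)$, and the fact that $p4^{-p}$ decreases for $p\ge1$. Hence $p\langle P_0\rangle>0.08$.

*Suppose that $m=1$*, so that $k=3$. We use the following result [5, Theorem 3.1 and Corollary 4.3]. For every norm on $\mathbb R^3$, and every nonnegative even test function $\varphi$ with compact support away from $0$, one has $\int\log\|z\|\,\hat\varphi(z)\,dz\le0$.

We apply it to $N^2/\|\cdot\|_1$, after checking that this is a norm. Put $r=a+b$ and $s=a-b$, and write $N=rV(s/r)$. The function $V$ is positive and convex on $[-1,1]$, with $|V'|\le\frac12$ and $V(x)\ge|x|$. So $rV(s/r)^2$ is convex and homogeneous in $(r,s)$. Its derivative in $r$ is $V(x)(V(x)-2xV'(x))\ge0$, where $x=s/r$. Since $r$ is a norm of $z$ and $s$ is linear in $z$, the triangle inequality follows.

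Divide (5) by $\gamma$ and let $\gamma\to0$ to obtain $\int\log N\,\hat\varphi=-\int\Phi_0\,\varphi$. Lemma A.2 at $\zeta=0$ gives $\int\log\|z\|_1\,\hat\varphi=-\int\Omega\,\varphi$ in the same way. Both $\Phi_0$ and $\Omega$ are even. Hence $2\Phi_0\ge\Omega$, that is, $\langle P_0\rangle\ge\frac12$, for almost every $\xi$. ∎

### A.4. The exponent for $p=2$

**Proof of Theorem 3.2.** We have $0<\gamma_k\le2$, by Theorem 3.1 and by restriction to a line. So we may assume that $k$ is large. For $\gamma<1$ and $f\in C^1[0,1]$, define
$$\mathcal M_\gamma[f]=f(1)-K_\gamma\int_0^1\frac{f(\tau)-f(1)}{(1-\tau^2)^{1+\gamma/2}}\,d\tau,\qquad K_\gamma=\frac{\gamma\,\Gamma(\frac{1-\gamma}2)}{\sqrt\pi\,\Gamma(1-\frac\gamma2)} .$$
For $\gamma<0$, this is the mean of $f$ under the probability density proportional to $(1-\tau^2)^{-1-\gamma/2}$. With $r=a+b>0$ and $s=a-b$, Euler's beta integral then gives
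$$\mathcal M_\gamma\big[\operatorname{Re}(r+i\tau s)^\gamma\big]=(r^2+s^2)^{\gamma/2}=2^{\gamma/2}N^\gamma .$$
By analytic continuation, this identity holds for all $\gamma<1$. From now on, let $0<\gamma\le\frac14$.

Write $\tau=\tan\psi$, so that $r\pm i\tau s=\ell_{\pm i\psi}/\cos\psi$. The function $F_c(i\psi)$ and its $\psi$-derivative are bounded uniformly in $c$ on $|\psi|\le\pi/4$. We may therefore apply $\mathcal M_\gamma$ under the integral in Lemma A.2. It follows that (4) and (5) hold with
$$P_\gamma(c)=2^{-\gamma/2}\,\mathcal M_\gamma\big[\cos^{k-\gamma}\psi\;\mathbb E\cosh(X\sin\psi)\big],$$
which is even and continuous on $[-1,1]^k$.

We use two properties of $\mathcal M_\gamma$. First, if $f\le f_1$ with equality at $\tau=1$, then $\mathcal M_\gamma[f]\ge\mathcal M_\gamma[f_1]$. Second, as $j\to\infty$,
$$\mathcal M_\gamma[\cos^j\psi]=2^{-j/2}-(1+o(1))\,K_\gamma\sqrt{\pi/2j}, \tag{8}$$
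uniformly in $\gamma$. This is Laplace's method at $\tau=0$. The range $\tau\ge\frac12$ is negligible, because the numerator there is at most $j(1-\tau)(5/4)^{-j/2}$. Note that $K_\gamma/\gamma$ lies between two positive absolute constants.

*Lower bound.* The function $\mathbb E\cosh(X\sin\psi)$ increases with $\psi$. Hence
$$P_\gamma(c)\ge2^{-\gamma/2}\,\mathbb E\cosh(X/\sqrt2)\;\mathcal M_\gamma[\cos^{k-\gamma}\psi].$$
By (8), this is positive for $\gamma=C_1\sqrt k\,2^{-k/2}$ with a small absolute constant $C_1$. So $(d^2)^\gamma$ has negative type.

*Upper bound.* Since $\gamma_k$ is nonincreasing in $k$, we may take $k=2m+1$. Suppose that $(d^2)^\gamma$ has negative type, and let $\varphi\ge0$ be as in (5). Bochner's theorem gives $\int(1-e^{-tN^\gamma})\hat\varphi\le0$. Dividing by $t$ and letting $t\to0$, we see from (5) that $\Phi_\gamma\ge0$ off the coordinate hyperplanes, where it is continuous.

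Let $\xi$ have $m$ entries equal to $1/R$, one entry equal to $1$, and $m$ entries equal to $R$. As $R\to\infty$, the function $(R^2/4)^mW_\lambda(\xi)$ tends to $c_*=2\lambda/(1+\lambda^2)$ and is bounded by it. All the $c_j$ other than $c_*$ tend to $0$. By dominated convergence, $P_\gamma(c_*,0,\dots,0)\ge0$ for some $\lambda$.

For this vector,
$$\cos^2\psi\;\mathbb E\cosh(X\sin\psi)=\frac1{1+(1-c_*^2)\tau^2},$$
which is nonincreasing in $\tau$. The first property of $\mathcal M_\gamma$ now gives $\mathcal M_\gamma[\cos^{k-2-\gamma}\psi]\ge0$. By (8), $\gamma\le C_2\sqrt k\,2^{-k/2}$. Since negative type passes to smaller exponents, this also excludes every $\gamma>\frac14$ for large $k$. ∎
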